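\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Size--Resolution Trade-offs for Nearest Neighbor Representations of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nearest Neighbor (NN) representation computes a Boolean function by returning the label of the closest anchor. Kilic, Sima, and Bruck represented the threshold functions EQUALITY, ODD-MAX-BIT, and COMPARISON with $O(\log n)$ resolution (bits per entry) using $O(n/\log n)$, $n+1$, and $2n$ anchors. We improve on all three constructions and prove lower bounds. For EQUALITY, three anchors of resolution $O(\log n)$ suffice, and this is optimal. For ODD-MAX-BIT, the minimum size at resolution $r$ is $\Theta(n/r)$ throughout the range from logarithmic to linear $r$. For COMPARISON, the least resolution that permits polynomial size is $\log_2\log_2 n\pm O(1)$. We also determine the resolution needed for general threshold functions up to a polylogarithmic factor: an explicit threshold function requires resolution $n/\log^{O(1)}n$ even with $n^{\log n}$ anchors, whereas two anchors achieve $O(n\log n)$.
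\end{abstract}

\section{Introduction}

Since the work of McCulloch and Pitts \cite{mp}, a neuron has been modeled as a device that compares a weighted sum of its inputs with a threshold. Another view of the brain is that it stores a few prototypes of each concept and recognizes an input by similarity. \textit{Nearest Neighbor (NN) representations} \cite{hlt,ksb23} turn this view into a model of computation. We ask how many prototypes, and of what precision, are needed to simulate one neuron. Logarithms are to base $2$ unless written $\ln$.

\begin{definition}
An \textup{NN representation} of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of \textup{anchors} in $\mathbb{Q}^n$, each labeled $1$ (blue) or $0$ (red), such that for every input $X$, all anchors at minimum Euclidean distance from $X$ have label $f(X)$. Its \textup{size} $m$ is the number of anchors. Its \textup{resolution} is the least integer $r$ such that the numerator and denominator of every entry, in lowest terms, have absolute value below $2^r$.
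\end{definition}

This resolution is within one bit of the one defined in \cite{ksb24}. As there, the entries need not share a denominator. The nearest anchors to $X$ are those with the largest \textit{score}
\[
S_a(X)=2a^TX-\|a\|_2^2 .
\]
The score is affine in $X$, and we call the coefficients of the variables its \textit{slopes}.

A \textit{linear threshold function} has the form $\mathds{1}\{w^TX\ge\theta\}$, and an \textit{exact threshold function} has the form $\mathds{1}\{w^TX=\theta\}$. They have representations of resolution $O(n\log n)$ with at most two and three anchors, respectively \cite{ksb23,ksb24}. The following examples are our main subject.

\begin{definition}
For $n$-bit integers $X,Y$, \textup{EQUALITY} is $\textup{EQ}_{2n}(X,Y)=\mathds{1}\{X=Y\}$ and \textup{COMPARISON} is $\textup{COMP}_{2n}(X,Y)=\mathds{1}\{X\ge Y\}$. \textup{ODD-MAX-BIT}, written $\textup{OMB}_n(X)$, equals $1$ when $X\neq0$ and the least $i$ with $X_i=1$ is odd.
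\end{definition}

\begin{definition}
For even $N$, the function $\textup{SUM}_{N,L}$ takes $N$ integers of $L$ bits each and equals $1$ when their sum is at least $\frac N2(2^L-1)$.
\end{definition}

Kilic, Sima, and Bruck showed that extra anchors lower the resolution of the first three functions.

\begin{theorem}[\cite{ksb24}]\label{th:ksb}
At resolution $O(\log n)$, the functions $\textup{EQ}_{2n}$, $\textup{COMP}_{2n}$, and $\textup{OMB}_n$ have NN representations of sizes $O(n/\log n)$, $2n$, and $n+1$, respectively. At resolution $O(1)$, $\textup{EQ}_{2n}$ has one of size $2n+1$.
\end{theorem}

They conjectured that polynomial size and logarithmic resolution suffice for every threshold function, and they treated polytopes and depth-2 circuits in \cite{ksbc}. DiCicco, Podolskii, and Reichman \cite{dpr} related NN representations to min-plus threshold functions. They also represented DNFs at constant resolution, which covers OMB with $O(n)$ anchors. Anthony \cite{anthony} determined the number of Boolean anchors needed for symmetric threshold functions. Redina \cite{redina} bounded the cost in size and resolution of changing a few values of a function, and stressed the difference between small entries and a small common denominator.

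We improve Theorem \ref{th:ksb} for each function and find that the three behave differently. At logarithmic resolution, EQ needs only three anchors, OMB needs $\Theta(n/\log n)$, and COMP needs $\Omega(n/\log n)$. Unlike the other two, COMP has no polynomial size representation at constant resolution, although $\log\log n+O(1)$ bits are enough. We then show that SUM needs almost linear resolution at polynomial size. Thus the worst-case resolution of a neuron at polynomial size is $n$ up to polylogarithmic factors, far above the conjectured $O(\log n)$. Table \ref{tab} collects the results.

\begin{table}[h]
\caption{Size and Resolution of NN Representations ($C\log n\le r\le n$ for a large constant $C$)}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|c|}
\hline
\textbf{Function} & \textbf{Size, resolution in \cite{ksb24}} & \textbf{Size, resolution here} & \textbf{Lower bound here}\\
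\hline\hline
$\text{EQ}_{2n}$ & $O(n/\log n)$, $O(\log n)$ & $3$, $O(\log n)$ & resolution $\Omega(\log n)$ at size $n^{1-\Omega(1)}$\\
\hline
$\text{OMB}_n$ & $n+1$, $O(\log n)$ & $O(n/r)$, $r$ & size $\Omega(n/r)$\\
\hline
$\text{COMP}_{2n}$ & $2n$, $O(\log n)$ & $O((n/r)\log n)$, $r$ & size $\Omega(n/r)$\\
 & & $n^{1+o(1)}$, $\log\log n+O(1)$ & size $2^{n^{1/3}}$ at resolution $\log\log n-6$\\
\hline
Worst case & $2$ or $3$, $O(n\log n)$ & & resolution $n/\log^{O(1)}n$ at size $n^{\log n}$\\
\hline
\end{tabular}
\end{table}

\section{Optimal NN Representations for EQ}

For EQ and COMP we write $z=X-Y\in\{-1,0,1\}^n$ for the bitwise difference. An anchor of the form $(u,-u)$ has score
\begin{equation}\label{eq:z}
2\big(u^Tz-\|u\|_2^2\big).
\end{equation}
Fractions with distinct prime denominators have distinct subset sums, so a single linear form of low resolution detects whether $z=0$. (Residues modulo primes are also behind the EQ matrices of \cite{ksb22}.) The nonzero values of this form can be exponentially small, and the squared norms of the anchors must differ by a still smaller positive amount. We arrange this through the choice of the numerators and by placing the anchors off a common line.

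\begin{theorem}\label{th:eq}
For $n\ge3$, $\textup{EQ}_{2n}$ has an NN representation with $3$ anchors and resolution $O(\log n)$.
\end{theorem}
\begin{proof}
Split $z=(z',z'')$, where $z'$ has two entries. Let $p_1,\dots,p_{n-2}$ be the first primes and $P$ their product. Let $0<c_i<p_i^2$ be the inverse of $P/p_i$ modulo $p_i^2$, and put $w_i=c_i/p_i$. The integer $Pw_i$ is $1$ modulo $p_i^2$ and is divisible by every other $p_j$. Hence, for all $i$,
\[
Pw^Tz''\equiv z''_i \pmod{p_i},\qquad P^2\|w\|_2^2\equiv1\pmod{p_i^2}.
\]
It follows that $|w^Tz''|\ge1/P$ whenever $z''\ne0$, and that $\|w\|_2^2=I+1/P^2$ for an integer $I$.

Put $e=(2,1)$, $e'=(-1,2)$, $K=\lceil\|w\|_1\rceil+5$, and $J=K^2+I/5$. The anchors are $(u_0,-u_0)$, labeled blue, and $(u_\pm,-u_\pm)$, labeled red, where
\[
u_0=\Big(\tfrac{J+1}2e',\,0\Big),\qquad u_\pm=\Big(\tfrac{J-1}2e'\pm Ke,\,\pm w\Big).
\]
Since $e\perp e'$, we have $\|u_\pm\|_2^2-\|u_0\|_2^2=-5J+5K^2+I+1/P^2=1/P^2$. By \eqref{eq:z}, the larger red score minus the blue score is twice
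\[
\big|Ke^Tz'+w^Tz''\big|-e'^Tz'-1/P^2 .
\]
If $z=0$, this is negative. If $z'=0$ and $z''\neq0$, it is at least $1/P-1/P^2>0$. If $z'\ne0$, then $|e^Tz'|\ge1$ and $|e'^Tz'|\le3$, so it is at least $5-3-1/P^2>0$. Finally, $p_i=O(n\log n)$, so all numerators and denominators in the anchors are polynomial in $n$.
\end{proof}

Two anchors cannot suffice, because EQ is not a linear threshold function. The order of the resolution is also optimal. Here and below we use Hanson's bound $\operatorname{lcm}(1,\dots,x)\le3^x$ \cite{hanson}.

\begin{theorem}\label{th:eqlow}
If an NN representation of $\textup{EQ}_{2n}$ has size $m$, resolution $r$, and a common denominator $\Lambda$ for all its entries, then $m\log(2^{r+1}n\Lambda)\ge n$. In particular, $m=\Omega(n/(2^r+\log n))$ for every representation.
\end{theorem}
\begin{proof}
Map $X$ to its $m$ inner products with the first halves of the anchors. If $X\ne X'$ had the same image, then $(X,X)$ and $(X',X)$ would have the same scores. So the map is injective. Each inner product is a multiple of $1/\Lambda$ of absolute value below $n2^r$, which gives $2^n\le(2^{r+1}n\Lambda)^m$. One can always take $\Lambda\le3^{2^r}$.
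\end{proof}

The conclusion of \cite{ksb24} states that EQ needs high resolution when the size is constant. By Theorem \ref{th:eqlow}, this is true for dyadic anchors. By Theorem \ref{th:eq}, it is false for rational anchors.

\section{Size and Resolution of NN Representations for COMP and OMB}

The constructions behind Theorem \ref{th:ksb} spend one or two anchors on every bit position. An anchor can serve many positions. For OMB we give it a block of consecutive positions and apply the polytope construction of \cite{ksbc}. For COMP we give it a residue class of positions.

\begin{theorem}\label{th:upper}
Let $n\geq2$ and $1\le h\le n$. Then $\textup{OMB}_n$ has an NN representation with $\lceil n/h\rceil+1$ anchors and resolution $O(h+\log n)$, and $\textup{COMP}_{2n}$ has one with $2h+1$ anchors and resolution $O((n/h)\log n)$.
\end{theorem}
\begin{proof}
For OMB and $1\le j\le\lceil n/h\rceil$, define $W_j\in\mathbb{Z}^n$ by
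\[
W_{j,i}=\begin{cases}-2^h& i\le(j-1)h,\\ (-1)^{i-1}2^{jh-i}&(j-1)h<i\le jh,\\ 0& i>jh.\end{cases}
\]
Then $W_j^TX\ge1$ exactly when the first $1$ of $X$ lies in the $j$th block and has odd index. Take the red anchor $0$ and the blue anchors $sW_j$, where $s=1/(n4^h)$. The score of $sW_j$ is $s(2W_j^TX-s\|W_j\|_2^2)$. As $0<s\|W_j\|_2^2\le1$, it is positive if $W_j^TX\ge1$ and negative otherwise.

For COMP, number the positions in order of increasing significance, and write them as $jh+i$ with $j\ge0$ and $1\le i\le h$. Let $B=4h+1$. Let $u_i$ have the entry $iB^j$ at each position $jh+i$ and zeros elsewhere, and let $s=1/(4\max_i\|u_i\|_2^2)$. The anchors $0$ and $s(u_i,-u_i)$ are blue, and the anchors $-s(u_i,-u_i)$ are red. Their scores, divided by $2s$, are $0$ and $\pm u_i^Tz-s\|u_i\|_2^2$, where $0<s\|u_i\|_2^2\le1/4$.

If $z=0$, the anchor $0$ is the only nearest one. Otherwise, let $jh+i$ be the most significant nonzero position of $z$, with value $\sigma=\pm1$. The positions up to $jh$ contribute less than $hB^j/(B-1)=B^j/4$ in absolute value to each $u_{i'}^Tz$. So $\sigma u_i^Tz>(i-\frac14)B^j$, while $0$ and all the other numbers $\pm u_{i'}^Tz$ are below $(i-\frac34)B^j$. The nearest anchor is therefore $\sigma s(u_i,-u_i)$, whose label is correct. Both resolution bounds can be read from the entries.
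\end{proof}

The counting in Theorem \ref{th:eqlow} gives little at logarithmic resolution, because it finds only inputs whose scores are \textit{close}. To use such inputs we need a gap between the scores. We create one by spending at most $m-1$ variables, with a maximization like that in Bang's solution of the plank problem \cite{bang}.

\begin{theorem}\label{th:lower}
Every NN representation of $\textup{OMB}_n$ or $\textup{COMP}_{2n}$ with resolution $r$ has $\Omega(n/(r+\log n))$ anchors.
\end{theorem}
\begin{proof}
For COMP, set $Y_i=0$ at odd positions and $X_i=0$ at even positions. In both cases we now have $n$ variables, which we call $Z_1,\dots,Z_n$ in order of increasing significance. For $Z\ne0$, the value of the function alternates with the largest $i$ such that $Z_i=1$. Let $v_{a,i}$ be the slope of $S_a$ at $Z_i$, and put $\delta=4^{-r}$. Then $|v_{a,i}|<2^{r+1}$, and unequal slopes differ by at least $2\delta$.

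Start with all anchors in one class and scan $i=1,\dots,n$. Call $i$ a \textit{cut} if two anchors of the same class have different slopes at $i$. In that case, choose $\theta_i$ between these two slopes and at distance at least $\delta$ from every $v_{a,i}$, and split each class according to whether $v_{a,i}>\theta_i$. There are at most $m-1$ cuts. Let $E$ be the set of even $i$ such that neither $i$ nor $i-1$ is a cut. Then $|E|\ge\lfloor n/2\rfloor-m$, so it is enough to prove that $2^{|E|}\le(8n8^r)^m$.

Suppose otherwise. By the pigeonhole principle, there are distinct $U,V\subseteq E$ with
\begin{equation}\label{eq:close}
\Big|\sum_{j\in U}v_{a,j}-\sum_{j\in V}v_{a,j}\Big|<\delta/2\quad\text{for every anchor }a .
\end{equation}
We may assume that $U$ and $V$ are disjoint and that $i=\max(U\cup V)$ lies in $U$. Let $C$ be the set of cuts below $i$. Consider the inputs $Z$ that are $1$ on $V\cup\{i-1\}$, arbitrary on $C$, and $0$ elsewhere. Choose such a $Z$ and an anchor $a$ that jointly maximize
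\[
S_a(Z)-\sum_{c\in C}\theta_cZ_c .
\]
Then $a$ is nearest to $Z$, and $Z_c=1$ exactly when $v_{a,c}>\theta_c$. Obtain $Z'$ from $Z$ by setting the variables in $V$ to $0$ and those in $U$ to $1$. Let $b$ be any other anchor.

\textbf{Case 1:} $v_{a,c}$ and $v_{b,c}$ lie on opposite sides of $\theta_c$ for some $c\in C$. Flipping $Z_c$ raises the objective of $b$ by at least $\delta$, so maximality gives $S_a(Z)-S_b(Z)\ge\delta$. By \eqref{eq:close}, $S_a(Z')>S_b(Z')$.

\textbf{Case 2:} There is no such $c$. Then $a$ and $b$ share a class up to step $i$, so their slopes agree on $U\cup V$. Hence $S_a(Z')-S_b(Z')=S_a(Z)-S_b(Z)\ge0$.

Thus $a$ is nearest to both $Z$ and $Z'$. Their most significant ones are at $i-1$ and $i$, so their function values differ, a contradiction.
\end{proof}

\begin{corollary}
There is a constant $C$ such that, for $C\log n\le r\le n$, the minimum size at resolution at most $r$ is $\Theta(n/r)$ for $\textup{OMB}_n$. For $\textup{COMP}_{2n}$ it is $\Omega(n/r)$ and $O((n/r)\log n)$.
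\end{corollary}
\begin{proof}
Combine Theorem \ref{th:lower} with Theorem \ref{th:upper}, taking $h=\Theta(r)$ for OMB and $h=\Theta((n/r)\log n)$ for COMP.
\end{proof}

We next take COMP below logarithmic resolution. The construction in \cite{ksb24} ranks the positions by giving their anchors different distances from a center, which costs $\log n$ bits in an entry. We spread this information over a few coordinates and keep one copy of each anchor for every setting of those coordinates.

\begin{theorem}\label{th:loglog}
For large $n$, $\textup{COMP}_{2n}$ has an NN representation with $n^{1+O(1/\log\log n)}$ anchors and resolution $\log\log n+O(1)$.
\end{theorem}
\begin{proof}
Let $p_1,\dots,p_q$ be the first odd primes, with $q\geq1$ minimal such that $\prod_j\frac{p_j+1}2\ge nq$. Chebyshev's estimates give $p_q=O(\log n)$ and $q=O(\log n/\log\log n)$. Consider the vectors $(c_1/p_1,\dots,c_q/p_q)$ with integers $0\le c_j<p_j/2$. Their squared norms are distinct: multiplying by $\prod_jp_j^2$ and reducing modulo $p_j^2$ determines $c_j^2$. These squared norms lie in $[0,q/4)$. So there are $n$ such vectors $\delta^{(1)},\dots,\delta^{(n)}$ whose squared norms satisfy
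\[
\beta_1<\dots<\beta_n<\beta_1+\tfrac14 .
\]

Let position $1$ be the most significant. Call the $2q$ bits in the last $q$ positions the \textit{tail} of the input, and the other bits the \textit{head}. For $\xi\in\{0,1\}^{2q}$, obtain $\xi^{(i)}$ by replacing $\xi_j$ with $|\xi_j-\delta_j^{(i)}|$ for $j\le q$. Since $\delta^{(i)}_j<1/2$, the squared distance from a tail to $\xi^{(i)}$ is $\beta_i$ if that tail is $\xi$, and is larger otherwise. For every $\xi$ we use the following anchors, where $e_i$ is a unit vector.
\begin{itemize}
\item For each $i\le n-q$: head $\pm\frac12(e_i,-e_i)$ and tail $\xi^{(i)}$, blue for $+$ and red for $-$.
\item Head $0$ and tail $\xi^{(n)}$, with label $\text{COMP}_{2q}(\xi)$.
\end{itemize}
Only the anchors whose $\xi$ is the tail of the input can be nearest. Their squared distances, less the number of ones in the head, are $\beta_i+\frac12\mp z_i$ and $\beta_n$. If $z$ vanishes on the head, the unique minimum is $\beta_n$. Otherwise it is $\beta_i-\frac12$, attained at the first $i$ with $z_i\ne0$ by the anchor with the sign of $z_i$. The label is correct in both cases. There are at most $4^q(2n+1)$ anchors, and their numerators and denominators are at most $p_q$ in absolute value.
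\end{proof}

This resolution is optimal up to the additive constant. The idea is that every new leading difference between $X$ and $Y$ raises the expected largest score, while a maximum of few linear forms grows only like a square root.

\begin{theorem}\label{th:logloglow}
For large $n$, every NN representation of $\textup{COMP}_{2n}$ with resolution $r\le\log\log n-6$ has at least $2^{n^{1/3}}$ anchors.
\end{theorem}
\begin{proof}
The entries have a common denominator $\Lambda\le3^{2^r}\le n^{1/32}$. Hence unequal scores differ by at least $\gamma=n^{-1/16}$. Let $\varepsilon$ be uniform in $\{-1,1\}^n$. For a set $U$ of positions, let $x^U(\varepsilon)$ be the input with $X_i=(1+\varepsilon_i)/2$ for all $i$, and $Y_i\ne X_i$ exactly for $i\in U$. We can write
\[
S_a(x^U(\varepsilon))=\alpha_a+\sum_ic^U_{a,i}\varepsilon_i,\qquad |c^U_{a,i}|\le W:=2^{r+1},
\]
where $\alpha_a$ does not depend on $U$, and $c_{a,i}^U$ depends on $U$ only through whether $i\in U$. The standard bound on a maximum of $m$ Rademacher sums gives, for every set $J$ of positions,
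\begin{equation}\label{eq:max}
\E\max_a\sum_{i\in J}c^U_{a,i}\varepsilon_i\le W\sqrt{2|J|\ln m}.
\end{equation}
Let $\Phi(U)=\E\max_aS_a(x^U(\varepsilon))$. Deleting the terms with $i\in U$ lowers $\Phi(U)$ by at most the bound \eqref{eq:max} for $J=U$. By Jensen's inequality, what remains is at most $\Phi(\emptyset)$. Thus
\begin{equation}\label{eq:phi}
\Phi(U)-\Phi(\emptyset)\le W\sqrt{2|U|\ln m}.
\end{equation}

Let $a(\varepsilon)$ be a nearest anchor to $x^U(\varepsilon)$, and let $i$ be more significant than all positions in $U$. Obtain $\varepsilon'$ from $\varepsilon$ by resampling coordinate $i$. The value of COMP at $x^{U\cup\{i\}}(\varepsilon')$ is $(1+\varepsilon_i')/2$, which is independent of $a(\varepsilon)$. So with probability $1/2$ the anchor $a(\varepsilon)$ has the wrong label there, and its score is at least $\gamma$ below the maximum. Therefore
\[
\Phi(U\cup\{i\})\ge\Phi(U)-\E\big[c^U_{a(\varepsilon),i}\,\varepsilon_i\big]+\gamma/2 .
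\]
Put $K=\lceil32(W/\gamma)^2\ln m\rceil$. By \eqref{eq:max}, any $K$ positions include one for which the expectation on the right is at most $\gamma/4$. Take $t=\lfloor n/K\rfloor$ disjoint blocks of $K$ consecutive positions. Starting with $U=\emptyset$ and the least significant block, add such a position from each block in turn. Then \eqref{eq:phi} gives $t\gamma/4\le W\sqrt{2t\ln m}$, so $t\le K$ and $K\ge\sqrt n-1$. As $W\le\log n$, we obtain $\ln m=\Omega(n^{3/8}/\log^2n)$.
\end{proof}

\section{Threshold Functions that Require Almost Linear Resolution}

Comparing a sum of many integers with a threshold is a classical test of the power of large weights \cite{ghr}. For this function, even a very large number of anchors saves little resolution.

\begin{theorem}\label{th:sum}
Let $k$ be a sufficiently large integer, $N=24k^{11}$, and $n=NL\le2^k$. Every NN representation of $\textup{SUM}_{N,L}$ with at most $2^k$ anchors has resolution
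\[
r>\frac{L}{k^8}=\frac{n}{24k^{19}} .
\]
The same holds for the exact threshold function with the same weights and threshold.
\end{theorem}

The proof finds an anchor $a$ that is nearest on a large product set of inputs lying exactly on the threshold. Near this set, the comparisons of $a$ with all other anchors are approximately determined by only $O(k^2)$ of them. At low resolution, the pigeonhole principle gives a change of the input that lowers the sum and that these few comparisons cannot detect.

Suppose for contradiction that $m\le2^k$ and $L\ge k^8r$. We use the following small ball inequality \cite[Corollary 2.4]{rv}, attributed there to Lata{\l}a et al. There is an absolute constant $c_0>0$ such that, if a matrix $Q$ has $t$ orthonormal rows and $\varepsilon$ is a uniform sign vector, then for every $y$,
\begin{equation}\label{eq:ball}
\Pr\big[\|Q\varepsilon-y\|_2<\sqrt t/2\big]\le2e^{-c_0t}.
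\end{equation}
Fix an integer $t=\Theta(k)$ with $2e^{-c_0t}<2^{-k-1}$, and put
\[
R=2k^4,\qquad A=k^5,\qquad g=k^7,\qquad\tau=2^{-k^3r},\qquad\varphi(x)=\min\{x^2,1\}.
\]
All implied constants are absolute. Since $\sqrt\varphi$ is subadditive, $\varphi(x_1+\dots+x_s)\le s\sum_j\varphi(x_j)$.

\subsection{Moves that Preserve the Sum}

Let $w$ be the weight vector. \textit{Column} $\ell\in\{1,\dots,L\}$ consists of the $N$ variables of weight $2^{\ell-1}$. A \textit{swap} is a vector $e_p-e_{p'}$ with distinct $p,p'$ in one column. A \textit{carry} from column $\ell$ is a vector $e_p+e_{p'}-e_{p''}$ with distinct $p,p'$ in column $\ell$ and $p''$ in column $\ell+1$. Both are called \textit{moves}, and both are orthogonal to $w$.

A \textit{layout} consists of a set $T_\ell$ of $R$ \textit{test variables} in each column $\ell$, and of families $M_1,\dots,M_g$ of moves. Each $M_i$ has $R$ swaps in every column and $R$ carries from every column $\ell<L$. The sets $T_\ell$ and the supports of all these moves are pairwise disjoint. A layout uses at most $R(5g+1)\le N/2$ variables of a column. Let $V_i$ consist of all test variables and the variables in the carries of $M_i$.

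For $\rho\in\mathbb{R}^n$, let $\mu_\ell$ be the $(N/2)$th smallest entry of $\rho$ in column $\ell$. For $p$ in column $\ell$, put $\Delta_p=\varphi(\rho_p-\mu_\ell)$. The first lemma says that the swaps of each family detect deviations from these medians.

\begin{lemma}\label{lem:layout}
Let $\mathcal R\subseteq\mathbb{R}^n$ be a union of $2^{O(k^2)}$ subspaces of dimension $O(k)$. There is a layout such that, for all $\rho\in\mathcal R$ and all $i$,
\begin{equation}\label{eq:layout}
\sum_{p\in V_i}\Delta_p\le64\sum_{\textup{swaps }y\in M_i}\varphi(\rho^Ty)+O(k^2).
\end{equation}
\end{lemma}
\begin{proof}
Take any layout and permute each column independently and uniformly at random. Fix $\rho$ and $i$. Call the two sums in \eqref{eq:layout} $\Sigma_1$ and $\Sigma_2$, and let $D=\frac RN\sum_{p=1}^n\Delta_p$. By Maclaurin's inequality, the expected product of $s$ nonnegative numbers drawn without replacement from a list is at most the $s$th power of the mean of the list. The set $V_i$ has at most $4R$ variables per column, and $e^{\Delta_p}\le1+2\Delta_p$. Hence $\E e^{\Sigma_1}\le e^{8D}$.

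For $\Sigma_2$, reveal the first variables of the $R$ swaps in a column, and then their partners one at a time. For each $p$, at least $N/2$ variables $p'$ of the column satisfy $|\rho_p-\rho_{p'}|\ge|\rho_p-\mu_\ell|$. Given the past, the partner of $p$ is one of them with probability at least $(N/2-2R)/N\ge1/4$. So the conditional expectation of $e^{-\varphi(\rho_p-\rho_{p'})}$ is at most $1-(1-e^{-\Delta_p})/4\le1-\Delta_p/8$. Maclaurin's inequality now gives $\E e^{-\Sigma_2}\le e^{-D/8}$. By Markov's inequality, with probability at least $1-2e^{-\lambda}$ we have $\Sigma_1\le8D+\lambda$ and $\Sigma_2\ge D/8-\lambda$, and so $\Sigma_1\le64\Sigma_2+65\lambda$.

Classify the vectors $\rho$ by the signs (positive, zero, or negative) of all numbers $\rho_p-\rho_{p'}-j/n$ with integer $|j|\le n$. On a space of dimension $d$, any $s$ affine functions have at most $(2s+1)^d$ sign patterns. So $\mathcal R$ has $2^{O(k^2)}$ classes. Within a class, the medians occur at the same positions, and $\Sigma_1$ and $\Sigma_2$ each vary by at most $2$. A union bound over $i$ and one vector of each class, with $\lambda=O(k^2)$, finishes the proof.
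\end{proof}

We fix such a layout for the union $\mathcal R$ of two kinds of subspaces. The first kind are the spans of at most $t+1$ anchors. For the second kind, take anchors $a,b$ and any set $\mathcal Y$ of at most $k+1$ moves. Let $v=2(b-a)$, and let $H$ be the additive group generated by the numbers $v^Ty$, $y\in\mathcal Y$. Choose an integer vector $\rho$, the \textit{code} of $v$ modulo $H$, such that $\rho_p=\rho_{p'}$ exactly when $v_p-v_{p'}\in H$, and include its span. There are at most $2n^3$ possible moves, so we have $2^{O(k^2)}$ subspaces, none of which depends on the layout.

\subsection{An Anchor that Is Nearest on a Product Set}

Choose an input $X^0$ that is $0$ where a move of the layout is $+1$, is $1$ where a move is $-1$, has $R/2$ ones in each $T_\ell$, and has $N/2$ ones in each column. We define $g+L$ sets $D_j$ of displacements, called \textit{parts}. The part of $M_i$ consists of all sums of subsets of $M_i$. The part of $T_\ell$ consists of the displacements that change $X^0$ on $T_\ell$ to any assignment with $R/2$ ones. For every choice of $d_j\in D_j$, the vector $X^0+\sum_jd_j$ is a Boolean input exactly on the threshold.

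The next lemma is a form of the known fact that power diagrams can realize prescribed cell sizes \cite{aha}.

\begin{lemma}\label{lem:balance}
For each part $D_j$ there are numbers $\pi_{j,b}$ such that every anchor $b$ is a maximizer of $2b^Td-\pi_{j,b}$ for at least a $1/m$ fraction of the $d\in D_j$.
\end{lemma}
\begin{proof}
The function $\pi\mapsto\E_d\max_b(2b^Td-\pi_b)+\frac1m\sum_b\pi_b$ is convex and piecewise linear. It is bounded below, because a maximum is at least an average, so it has a minimizer. Lowering $\pi_b$ there by a small $\epsilon>0$ changes the value by $\epsilon(\Pr[b\text{ is a maximizer}]-1/m)$, which must be nonnegative.
\end{proof}

Let $a$ be an anchor that maximizes $S_a(X^0)+\sum_j\pi_{j,a}$. Let $D_j^*$ be the set of $d\in D_j$ at which $a$ is a maximizer in Lemma \ref{lem:balance}. For an anchor $b$ and $d\in D_j^*$, put
\[
v_b=2(b-a),\qquad s_{j,b}(d)=\pi_{j,b}-\pi_{j,a}-v_b^Td\ge0 .
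\]
By the choice of $a$, whenever $X=X^0+\sum_jd_j$ with all $d_j\in D_j^*$,
\begin{equation}\label{eq:slack}
S_a(X)-S_b(X)\ge\sum_js_{j,b}(d_j).
\end{equation}
In particular, $a$ is nearest to these inputs, so $a$ is blue.

Let $\sigma_b$ be the least $\sigma\ge0$ with $\sum_j\Pr[s_{j,b}(d_j)>\sigma]\le8A$, where $d_j$ is uniform in $D_j^*$. Call part $j$ \textit{good} for a set $B$ of anchors if at least half of the $d\in D_j^*$ satisfy $s_{j,b}(d)\le\sigma_b$ for all $b\in B$. Two facts follow from the definitions.
\begin{itemize}
\item At most $16A|B|$ parts are not good for $B$. Since $g>16At$, the part of some $M_i$ is good whenever $|B|\le t$.
\item If part $j$ is good for $B$, then $D_j^*$ has a subset of density at least $2^{-k-1}$ in $D_j$ on which each $v_b^Td$, $b\in B$, stays in an interval of length $\sigma_b$.
\end{itemize}

Now \textit{freeze} each part independently with probability $1/2$, at a uniformly random $d_j\in D_j^*$. If $\sigma_b>0$, minimality gives $\sum_j\Pr[s_{j,b}(d_j)\ge\sigma_b]>8A$. By the Chernoff bound, at least $A$ frozen parts then have $s_{j,b}(d_j)\ge\sigma_b$, except with probability $e^{-A/2}$. So we can fix an outcome in which this holds for all such $b$, and in which at least $L/5$ of the parts of the sets $T_\ell$ with $\ell\le L/2$ are not frozen.

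Call $X=X^0+\sum_jd_j$ \textit{admissible} if all $d_j\in D_j^*$ and the frozen parts take their chosen values. By \eqref{eq:slack}, $S_a(X)-S_b(X)\ge A\sigma_b$ for all admissible $X$ and all $b$. We normalize by
\[
u_b=\frac{v_b}{\max\{\sigma_b,\tau\}},\qquad\text{so that}\qquad\|u_b\|_\infty\le2^{r+2}/\tau\le2^{2k^3r}.
\]
As in Theorem \ref{th:eq}, gaps between scores may be extremely small. The next lemma handles this by showing that a very small $\sigma_b$ forces a small common denominator.

\begin{lemma}\label{lem:margin}
Let $X$ be admissible, and let the input $X'$ differ from $X$ only on test variables. If $u_b^T(X'-X)\le A$, then $S_b(X')\le S_a(X')$.
\end{lemma}
\begin{proof}
This is immediate if $\sigma_b\ge\tau$. Suppose that $\sigma_b<\tau$, and take $M_i$ whose part is good for $\{b\}$. Let $\mathcal Y\subseteq M_i$ be maximal such that the numbers $v_b^Ty$, $y\in\mathcal Y$, have distinct subset sums.

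We claim that $|\mathcal Y|\le k+1$. Otherwise take $k+2$ of its moves. The entries of $v_b$ have denominators below $4^r$, so the subset sums of these moves give values that differ by at least $4^{-3r(k+2)}>\tau$. Condition on the use of all other moves of $M_i$. An interval of length $\sigma_b$ then contains $v_b^Td$ with probability at most $2^{-k-2}$, contrary to goodness.

By maximality, $v_b^Ty$ lies in the group $H$ generated by the values on $\mathcal Y$ for every $y\in M_i$. Apply \eqref{eq:layout} to the code of $v_b$ modulo $H$. The sum over swaps is zero. Hence, apart from $O(k^2)$ exceptions in total, the entries of $v_b$ on $V_i$ in column $\ell$ lie in one coset $\kappa_\ell$ of $H$. Since $R$ exceeds the number of exceptions, some carry from each column $\ell<L$ avoids them, which gives $\kappa_{\ell+1}=2\kappa_\ell$.

All entries of $v_b$ on test variables therefore lie in the group generated by $H$, one entry of column $1$, and the exceptional entries. They have a common denominator $\Lambda\le2^{O(k^2r)}<1/(A\tau)$. Now $v_b^T(X'-X)$ is a multiple of $1/\Lambda$ and is at most $A\tau$, so it is at most $0$. The lemma follows from $S_b(X)\le S_a(X)$.
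\end{proof}

\subsection{Reduction to a Few Anchors}

Let $T$ be the union of the sets $T_\ell$ with $\ell\le L/2$.

\begin{lemma}\label{lem:basis}
There are a positive integer $h=O(k^2)$ and a set $B_0$ of $O(k^2)$ anchors such that, for every anchor $b$,
\begin{equation}\label{eq:basis}
u_b=\sum_{b'\in B_0}c_{b,b'}u_{b'}+\rho_b,\qquad\sum_{b'}|c_{b,b'}|\le t,\qquad\sum_{p\in T}\varphi(\rho_{b,p})\le h .
\end{equation}
\end{lemma}
\begin{proof}
Say that a set $B$ \textit{explains} $b$ if \eqref{eq:basis} is possible with $B$ in place of $B_0$. We first show, for a suitable $h$, that any set $B$ of $t$ anchors has a member explained by the other members.

Take $M_i$ whose part is good for $B$, and form the matrix $G=(u_b^Ty)_{b\in B,\,y\in M_i}$. For uniform $\xi\in\{0,1\}^{M_i}$, the vector $G\xi$ lies in a fixed unit cube with probability at least $2^{-k-1}$. Suppose that $\|G^Tc\|_2\ge4\|c\|_2$ for all $c$. Then $Q=(GG^T)^{-1/2}G$ has orthonormal rows. With probability at least $2^{-k-1}$, the vector $Q(2\xi-\mathds{1})$ is within $\sqrt t/4$ of a fixed point, which contradicts \eqref{eq:ball}.

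So there is $c$ with $\|G^Tc\|_2<4\|c\|_2$. Scale it so that one entry equals $1$ and all entries lie in $[-1,1]$. The vector $\rho=\sum_{b\in B}c_bu_b$ lies in the span of $B\cup\{a\}$, hence in $\mathcal R$, and $\sum_{y\in M_i}(\rho^Ty)^2\le16t$. By \eqref{eq:layout}, $\sum_{p\in V_i}\Delta_p=O(k^2)$.

It remains to bound the medians $\mu_\ell$ of $\rho$. Put $\eta_\ell=2\mu_\ell-\mu_{\ell+1}$ for $\ell<L$. Each carry $y=e_p+e_{p'}-e_{p''}$ from column $\ell$ gives
\[
\varphi(\eta_\ell)\le4\big(\varphi(\rho^Ty)+\Delta_p+\Delta_{p'}+\Delta_{p''}\big).
\]
Summing over the carries of $M_i$ yields $R\sum_\ell\varphi(\eta_\ell)=O(k^2)$. As $R=2k^4$, every $|\eta_\ell|$ is below $1$, and so $R\|\eta\|_2^2=O(k^2)$. From $\mu_\ell=\sum_{j=\ell}^{L-1}2^{\ell-j-1}\eta_j+2^{\ell-L}\mu_L$ and the triangle inequality,
\[
\Big(\sum_{\ell\le L/2}\mu_\ell^2\Big)^{1/2}\le\|\eta\|_2+2^{1-L/2}|\mu_L|\le\|\eta\|_2+\frac1R .
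\]
The last step uses $|\mu_L|\le t2^{2k^3r}$ and $L\ge k^8r$. Therefore
\[
\sum_{p\in T}\varphi(\rho_p)\le2\sum_{p\in T}\Delta_p+2R\sum_{\ell\le L/2}\mu_\ell^2=O(k^2).
\]
Let $h$ be an integer upper bound of this order, valid for every $B$. Then the anchor with $c_b=1$ is explained by the rest of $B$.

Consequently, among any $2t$ anchors, fewer than $t$ fail to be explained by the other $2t-1$. Let $\mathcal U$ be a set of at least $2t$ anchors. Averaging over a random $2t$-subset of $\mathcal U$ and a random member of it shows that some $2t-1$ anchors explain at least half of $\mathcal U$. (A set explains its own members.) Add them to $B_0$ and repeat with the unexplained anchors. After at most $k$ rounds, fewer than $2t$ anchors remain, and we add these too. Thus $|B_0|\le2t(k+1)$.
\end{proof}

\subsection{Crossing the Threshold}

Each $\rho_b$ may have up to $h$ large entries on $T$. We deal with them using the limits of H{\aa}stad, Jukna, and Pudl\'ak \cite{hjp}. A vector is an \textit{$h$-limit} of $F\subseteq\{0,1\}^R$ if, on every set of at most $h$ coordinates, it agrees with some member of $F$. The proof below follows the coding argument of Paturi, Pudl\'ak, and Zane \cite{ppz}; see also \cite{mw}.

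\begin{lemma}\label{lem:limit}
If $F\subseteq\{0,1\}^R$ and $|F|\ge2^{R-2k}$, then there are a coordinate $p$ and $x^0,x^1\in F$, with $x^0_p=0$ and $x^1_p=1$, such that $x^0+e_p$ and $x^1-e_p$ are $h$-limits of $F$.
\end{lemma}
\begin{proof}
Call $p$ \textit{critical} for $x\in F$ if flipping $x_p$ does not give an $h$-limit. In that case, the values of $x$ on at most $h-1$ other coordinates force the value $x_p$ within $F$. In a random order of the coordinates, these all precede $p$ with probability at least $1/h$. Let $x$ be uniform in $F$. The chain rule for entropy, averaged over the orders, gives
\[
R-2k\le\log|F|\le R-\frac1h\sum_p\Pr[p\text{ is critical for }x].
\]
So at most $8kh$ coordinates are critical with probability at least $1/4$. A bit that takes one of its values with probability below $1/4$ has entropy below $5/6$. By subadditivity of entropy, there are at most $12k$ such bits. Since $R>8kh+12k$, some coordinate $p$ is of neither kind. Both values of $x_p$ then occur at points for which $p$ is not critical.
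\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
Call a column $\ell\le L/2$ \textit{usable} if the part of $T_\ell$ is not frozen and is good for $B_0$. Since $16A|B_0|=O(k^7)$ and $L\ge k^8$, there are at least $L/6$ usable columns. For each of them, goodness gives a set $F_\ell$ of assignments to $T_\ell$, all allowed in admissible inputs, on which each form $u_{b'}$ with $b'\in B_0$ varies by at most $1$. Moreover,
\[
|F_\ell|\ge2^{-k-1}\binom{R}{R/2}\ge2^{R-2k}.
\]
Lemma \ref{lem:limit} provides $p_\ell\in T_\ell$ and $x_\ell^0,x_\ell^1\in F_\ell$.

Call $p\in T$ \textit{heavy} for $b$ if $|\rho_{b,p}|>1$. Let $\rho_b'$ agree with $\rho_b$ on the other variables of $T$ and vanish elsewhere. By \eqref{eq:basis}, at most $h$ variables are heavy for $b$, and $\|\rho_b'\|_2^2\le h$.

Let $Z$ be a uniform $0/1$ vector supported on the variables $p_\ell$. By Hoeffding's inequality, $\rho_b'^TZ$ is more than $k^2$ away from its mean with probability at most $2e^{-2k^4/h}\le2^{-k-1}$. So at least $2^{L/6-1}$ vectors $Z$ are within this distance for all $b$. On the other hand, the vector $(\lfloor u_{b'}^TZ\rfloor)_{b'\in B_0}$ takes only $2^{O(k^5r)}$ values. Since $L\ge k^8r$, two of these $Z$ give the same value. Their difference $\delta\ne0$ satisfies
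\begin{equation}\label{eq:delta}
|u_{b'}^T\delta|\le1\quad\text{for }b'\in B_0,\qquad|\rho_b'^T\delta|\le2k^2\quad\text{for all }b .
\end{equation}
Each column contains at most one nonzero entry of $\delta$, and that entry is $\pm1$. Hence $w^T\delta\ne0$. Replacing $\delta$ by $-\delta$ if needed, we have $w^T\delta<0$.

Choose an admissible $X$ that, on each usable $T_\ell$, equals $x_\ell^1$ if $\delta_{p_\ell}=-1$ and $x_\ell^0$ otherwise. Then $X'=X+\delta$ is a Boolean input strictly below the threshold. Its restriction to each usable $T_\ell$ is an $h$-limit of $F_\ell$.

Fix an anchor $b$. On each usable $T_\ell$ that contains variables heavy for $b$, replace $X$ by a member of $F_\ell$ that agrees with $X'$ on those variables. The result $X^b$ is admissible and differs from $X$ in at most $h$ columns. The vector $X'-X^b=\delta+(X-X^b)$ is supported on $T$ and vanishes on the heavy variables. By \eqref{eq:basis}, \eqref{eq:delta}, and the Cauchy--Schwarz inequality,
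\begin{align*}
u_b^T(X'-X^b)&=\Big(\sum_{b'\in B_0}c_{b,b'}u_{b'}+\rho_b'\Big)^T\big(\delta+X-X^b\big)\\
&\le t(1+h)+2k^2+\sqrt h\,\sqrt{hR}=O(k^4).
\end{align*}
This is at most $A=k^5$, so Lemma \ref{lem:margin} gives $S_b(X')\le S_a(X')$. As $b$ was arbitrary, the blue anchor $a$ is nearest to $X'$. But both the linear and the exact threshold function are $0$ at $X'$, a contradiction.
\end{proof}

\begin{corollary}
For every large $n$, there is an explicit $n$-input linear threshold function for which every NN representation with at most $n^{\log n}$ anchors has resolution $\Omega(n/\log^{38}n)$. For each fixed $0<\epsilon<1/19$, there is one for which at most $2^{n^\epsilon}$ anchors require resolution $\Omega(n^{1-19\epsilon})$. Both statements also hold for exact threshold functions.
\end{corollary}
\begin{proof}
Take $k=\lceil\log^2n\rceil$ or $k=\lceil n^\epsilon\rceil$, let $L=\lfloor n/N\rfloor$, and add $n-NL$ irrelevant inputs. Fixing these inputs to $0$ affects only the constant terms of the scores. The proof of Theorem \ref{th:sum} makes no assumption on those terms.
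\end{proof}

\section{Conclusion}

The benefit of extra anchors depends strongly on the neuron. EQ reaches logarithmic resolution with three anchors. For OMB, the optimal product of size and resolution is $\Theta(n)$ from logarithmic to linear resolution. COMP has polynomial size representations down to resolution $\log\log n\pm O(1)$ and no further. For SUM, polynomially many anchors save at most a polylogarithmic factor over two anchors.

Two gaps remain. At logarithmic resolution, the optimal size for COMP is known only to lie between $\Omega(n/\log n)$ and $O(n)$. Also, we have not optimized the power of $k$ in Theorem \ref{th:sum}, and we do not know whether some threshold function requires resolution $\Omega(n\log n)$ at polynomial size.

\end{document}
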